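\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asn}{Assumption}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exa}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}{\widetilde}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Identification of Nonparametric Regressions and Frontiers with Errors in all Variables under Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonparametric regression with any number of mismeasured regressors and no side information. The error vector is the sum of a normal vector with unknown covariance matrix and a vector whose coordinates are independent with arbitrary distributions. We consider models with diminishing returns at infinity, meaning that profit is bounded for an open set of positive prices, and we exclude one type of doubly exponential tail. First, we show that within this class a continuous nondecreasing regression function is identified up to translation. So is a production frontier, even when inefficiency depends arbitrarily on the inputs. No moments, densities or derivatives need to exist. Second, if the errors are symmetric, their characteristic function is nonzero on a dense set, and a weak injectivity condition holds, then monotonicity is not needed and the regression function and all the latent distributions are identified exactly. Examples show that the growth condition, the tail condition and the translation cannot be dropped. We also give a consistent estimator for strictly increasing regressions.
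\end{abstract}

\section{Introduction}

Production, investment and demand functions are nonlinear, have several arguments, and are estimated from data in which all of those arguments are mismeasured. Instruments and repeated measurements are often unavailable. The question is then whether the joint distribution of the noisy variables determines the function.

For linear functions the question goes back to \citet{reiersol}. \citet{benmoshe} studies the linear model with several regressors and with errors that are either mutually independent or jointly normal. He traces nonidentification to normal components that can be moved between the regressors and the errors, and he leaves open the case of a nonlinear function of several mismeasured regressors.

Two nonlinear results are closest to ours. \citet{sh} treat a single regressor. They require a smooth regression function, a density for the regressor, and errors with nonvanishing characteristic functions. \citet{gll} allow several regressors and arbitrary independent blocks of errors, and identify the whole latent distribution up to translation \citep[see also][]{cgl}. They need no shape restriction, but both the latent regressors and the latent outcome must have tails lighter than normal. This excludes normal, logistic, chi-squared, lognormal and Pareto regressors.

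This paper identifies nonlinear functions of several mismeasured regressors without an upper bound on any tail and without smoothness. The identifying condition is diminishing returns at infinity: the latent profit $Y^*-b'X^*$ is bounded above for some unknown open set of positive price vectors $b$. A concave nondecreasing function satisfies this condition exactly when its graph contains no line. Concavity itself is not required, so the function may have kinks and S-shaped regions. Among models that satisfy the condition, a continuous nondecreasing regression function is identified up to translation, unless some unbounded profit has a doubly exponential tail. The errors may be mutually independent with arbitrary distributions, jointly normal with an arbitrary covariance matrix, or a sum of the two.

The result does not need the latent variables to lie on a surface. It identifies the free disposal frontier \citep{dst} of the latent distribution up to translation. It therefore covers a stochastic frontier model \citep{als} in which the output and every input are mismeasured and inefficiency depends on the inputs in an unrestricted way. Earlier nonparametric work on boundaries observed with noise assumes that the noise is small \citep{hs}, normal \citep{ksv} or symmetric \citep{fsv}.

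Our second result removes the translation and the monotonicity. If the errors are symmetric, their characteristic function is nonzero on a dense set, and a weak injectivity condition holds, then the regression function, the distribution of the regressors and the distribution of the errors are all identified. Symmetry has been used for deconvolution by \citet{dh} and for the linear model by \citet{nbp}. Zero means cannot replace it.

The main difficulty is that two observationally equivalent surfaces need not have any slope in common. This is what happens in the linear normal model. We show that under diminishing returns it forces a doubly exponential tail. When the surfaces do share slopes, we replace the unknown errors with new errors that are bounded above and are built from the latent variables themselves. Errors of this kind can only translate a frontier.

Our conditions are sufficient, and we do not characterize every nonidentified nonlinear model. In particular, the growth condition excludes single-index functions of $p\ge2$ regressors with support $\R^p$.

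Section \ref{s:id} states the assumptions and the identification results. Section \ref{s:ex} gives examples of nonidentification and Section \ref{s:est} gives a consistent estimator. Proofs are in the appendix.

\textbf{Notation.} Inequalities between vectors hold coordinate by coordinate. The $k$-th standard basis vector is $e_k$, the vector of ones is $\mathbf 1$, and $x_{-k}$ is $x$ without its $k$-th coordinate. A random variable is bounded above if its essential supremum is finite. Objects belonging to a second model carry a tilde. The letters $K$ and $c$ in bounds are positive constants that may change from line to line.

\section{Identification}\label{s:id}

We observe $(X,Y)\in\R^p\times\R$, where
\begin{equation}\label{eq:model}
X=X^*+\eta,\qquad Y=Y^*+\eps .
\end{equation}
In a \emph{regression}, $Y^*=g(X^*)$ for an unknown measurable function $g$. In a \emph{frontier model}, $Y^*=g(X^*)-U$, where $U\ge0$ may depend on $X^*$ in any way. We treat both at once by working with the distribution of $(X^*,Y^*)$. A model is a distribution of $(X^*,Y^*,\eta,\eps)$, and two models are observationally equivalent if they give $(X,Y)$ the same distribution.

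\begin{dfn}
The frontier of a model is
\[
G(x)=\inf_{\delta>0}\ \operatorname{ess\,sup}\{Y^*: X^*\le x+\delta\mathbf 1\},\qquad x\in\R^p,
\]
where the essential supremum over a null event is $-\infty$.
\end{dfn}

In a regression with $g$ continuous and nondecreasing, $G=g$ on the support of $X^*$. The same holds in a frontier model if $(x,g(x))$ lies in the support of $(X^*,Y^*)$ for every $x$ in the support of $X^*$.

\begin{asn}\label{a:err}
The vectors $(X^*,Y^*)$ and $(\eta,\eps)$ are independent. The vector $(\eta,\eps)$ is the sum of a normal vector, possibly degenerate, and an independent vector with mutually independent coordinates.
\end{asn}

This contains both error structures of \citet{benmoshe}. The errors need not have moments or densities, and their characteristic functions may vanish on intervals.

\begin{asn}\label{a:dim}
There exist $b\in(0,\infty)^p$, $\delta>0$ and $K$ such that, almost surely,
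\[
Y^*\le K+b'X^*-\delta\|X^*\| .
\]
\end{asn}

Write $\Pi_b=Y^*-b'X^*$ for profit at prices $b$, and define the convex set
\[
\cB=\{b\in(0,\infty)^p:\ \Pi_b\text{ is bounded above}\}.
\]
Assumption \ref{a:dim} says that $\cB$ has nonempty interior. It holds for any distribution of $X^*$ when $g$ is concave and nondecreasing on $\R^p$ and its graph contains no line \citep[Theorem 13.4]{rock}. An example is $g(x)=-\ln(1+\sum_k e^{-x_k})$, a CES technology in logarithms with a fixed factor. It also holds when $X^*\ge0$ and $g$ grows at most linearly, and for any function that lies below one for which it holds. Changing the signs of variables covers decreasing and convex functions, provided that the signs are known.

\begin{asn}\label{a:tail}
For every $b\in(0,\infty)^p$ outside the closure of $\cB$ and every $c>0$, there are arbitrarily large $t$ with $P(\Pi_b>t)>\exp(-e^{ct})$.
\end{asn}

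The assumption rules out tails that are unbounded and yet doubly exponentially thin. It places no upper bound on any tail, and it is vacuous when $\cB=(0,\infty)^p$. The next lemma verifies it for normal regressors and for regressors with heavier tails.

\begin{lma}\label{l:tail}
Consider a regression that satisfies Assumption \ref{a:dim}. Let $g:\R^p\to\R$ be nondecreasing, or let $g$ be concave and $X^*$ have support $\R^p$. If
\begin{equation}\label{eq:cube}
P(X^*\in x+[0,1]^p)\ge\exp(-e^{o(\|x\|)})
\end{equation}
as $\|x\|\to\infty$ in the support of $X^*$, then Assumption \ref{a:tail} holds.
\end{lma}

The following theorem is our main result.

\begin{thm}\label{t:main}
Let two observationally equivalent models satisfy \eqref{eq:model} and Assumption \ref{a:err}. Suppose that the first satisfies Assumptions \ref{a:dim} and \ref{a:tail}, and that either
\begin{enumerate}[(i)]
\item the second satisfies Assumption \ref{a:dim}, or
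\item the errors are mutually independent in both models, and $\wt\cB$ contains a point that is not on the boundary of $\cB$.
\end{enumerate}
Then there are $a\in\R^p$ and $a_0\in\R$ such that $\wt G(x)=G(x-a)+a_0$ for all $x\in\R^p$.
\end{thm}

In part (i) the two sets of prices are unknown and are not assumed to intersect. Part (ii) allows the second model to be linear. For example, let $\cB=(0,\infty)^p$ and let the errors be mutually independent. Then the frontier is identified up to translation among all models whose frontier lies below some affine function with positive slopes. A translation does not change the range of the marginal effects or the curvature at a given slope. It is fixed by a normalization such as $G(0)=0$ together with lower endpoints of zero for the inputs.

The proof has four steps. The first shows that the two latent distributions have finite Laplace transforms on a common open set, although no moments were assumed. It uses the Fourier--Bros--Iagolnitzer transform \citep[Sections 8.4 and 9.6]{horm} and the link between one-sided analyticity and tails \citep[Chapter 11]{lukacs}. We prove what we need of both. The second step enlarges the common set by Landau's theorem. The third uses convexity of the log Laplace transforms to show that $\cB$ and $\wt\cB$ overlap. The fourth constructs errors that are bounded above. It solves a dilation equation by an infinite product, a device also used by \citet{belo} for linear forms.

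For strictly concave functions monotonicity is not needed, and one shared sign pattern is enough.

\begin{cor}\label{c:conc}
Let two observationally equivalent regressions satisfy \eqref{eq:model} and Assumption \ref{a:err}. Let $g$ and $\wt g$ be strictly concave on $\R^p$, let $X^*$ and $\wt X^*$ have support $\R^p$, and let $X^*$ satisfy \eqref{eq:cube}. If some open orthant contains a supergradient of $g$ and a supergradient of $\wt g$, then $\wt g(x)=g(x-a)+a_0$ for some $a$ and $a_0$.
\end{cor}

To identify the entire latent distribution we use one more assumption.

\begin{asn}\label{a:inj}
For every $k=1,\ldots,p+1$ and every $\delta>0$, the following holds with positive probability: the conditional distribution of the $k$-th coordinate of $(X^*,Y^*)$ given the other coordinates is concentrated on an interval of length $\delta$.
\end{asn}

In a regression this is automatic for $k=p+1$. It holds for $k\le p$ if $X_k^*$ can be recovered from $(X^*_{-k},Y^*)$ when that vector lies in some set of positive probability. Strict monotonicity in $x_k$ is more than enough. The assumption plays the role of condition H2 in \citet{gll}.

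\begin{thm}\label{t:sym}
Let the conditions of Theorem \ref{t:main} hold. Suppose that both models satisfy Assumption \ref{a:inj} and have error vectors that are symmetric about the origin. Suppose also that the characteristic function of $(\eta,\eps)$ in the first model is nonzero on a dense set. Then the two models coincide. In particular, if both are regressions then $\wt g(X^*)=g(X^*)$ almost surely.
\end{thm}

The function $g$ in this theorem need not be monotone, concave or continuous. Normal, Laplace, Student, Cauchy and uniform errors all qualify.

\section{Examples of nonidentification}\label{s:ex}

Each example below exhibits two observationally equivalent regressions. Some errors are zero for simplicity. Adding the same independent errors to both models preserves the equivalence. The variables $E$, $E'$ and $E_j$ are standard exponential.

\begin{exa}[Assumption \ref{a:dim} cannot be dropped]
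Let $g$ be any concave nondecreasing function whose graph contains a line. Then $g(x+tv)=g(x)+\beta t$ for all $x$ and $t$, where we may take $v_1=1$. Let $X^*=(0,\xi)+vN$, where $\xi$ and $N$ are independent standard normal, and let the errors be $N(0,\Sigma)$ with $\Sigma$ positive definite. Put $w=(v,\beta)$ and $\wt w=(v,\beta+\delta)$ for a small $\delta>0$. The model with the same regressors, with $\wt g(x)=g(x)+\delta x_1$, and with error covariance $\Sigma+ww'-\wt w\wt w'$ is observationally equivalent. The function $\wt g$ is not a translate of $g$. This is the transfer of a normal component in \citet{benmoshe}.
\end{exa}

\begin{exa}[Assumption \ref{a:tail} cannot be dropped]\label{e:gum}
Let $(X,Y)$ have density proportional to $\exp(y-x-e^{-x}-e^{y}-e^{y-x})$. Conditioning on each variable in turn gives
\[
Y=-\ln(1+e^{-X})+\ln E,\qquad X=\ln(1+e^{Y})-\ln E',
\]
with $E$ independent of $X$ and $E'$ independent of $Y$. Hence $g(x)=-\ln(1+e^{-x})$ with $X^*=X$ is equivalent to $\wt g(x)=\ln(e^x-1)$ with $\wt X^*=\ln(1+e^Y)>0$. Both functions are increasing and concave and satisfy Assumption \ref{a:dim}. Their slopes lie in $(0,1)$ and $(1,\infty)$, respectively. The left tail of $X^*$ is doubly exponential. Adding to both outcomes the same function of further, independent regressors gives examples for every $p$.
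\end{exa}

\begin{exa}[The second model must be restricted]\label{e:beta}
Let $X=\ln(E_1/E_0)$ and $Y=\ln(E_2/E_0)$ with $E_0,E_1,E_2$ independent. Then $Y-\ln(1+e^X)$ is independent of $X$, and $X-\ln(1+e^Y)$ is independent of $Y$. So the concave function $\ln(e^x-1)$, in a model that satisfies Assumptions \ref{a:err}--\ref{a:tail}, is equivalent to the convex function $\ln(1+e^x)$.
\end{exa}

The functions in Examples \ref{e:gum} and \ref{e:beta} belong to the exceptional family of \citet{sh}. Both examples are additive noise models that hold in two directions, as studied by \citet{zh}.

\begin{exa}[Zero means do not remove the translation]
Let $g$ be any continuous nondecreasing function with $g(x)\le K+b'x-\delta\|x\|$, where $b\in(0,\infty)^p$. Let $(X,Y)$ have density proportional to $e^{y-b'x}1\{y\le g(x)\}$. Then $Y=g(X)-E$ with $E$ independent of $X$. Put $\xi=\inf\{x_1:g(x_1,X_{-1})\ge Y\}$. Then also $Y=g(\xi,X_{-1})$ and $X_1=\xi+E'/b_1$, with $E'$ independent of $(X_{-1},Y)$. After the errors are centered, the two regression functions are $g(x)-1$ and $g(x-e_1/b_1)$. They differ because $g(x)-b'x$ is not periodic in $x_1$.
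\end{exa}

\section{Estimation}\label{s:est}

Theorem \ref{t:main} places no regularity conditions on the second model. It therefore applies to weak limits of fitted models, and this gives consistency of a minimum distance estimator in the style of \citet{wolf}.

Fix $R>1$. Let $\cM_R$ be the set of regressions that satisfy \eqref{eq:model} and Assumption \ref{a:err}, have $g:\R^p\to\R$ nondecreasing, and satisfy
\[
g(x)\le R+b'x-\|x\|/R\quad\text{for all }x,\qquad P(\|(X^*,Y^*)\|\le R)\ge1/2,
\]
for some $b\in[1/R,R]^p$. The constant $R$ plays the role of a compact parameter set. Given a random sample of size $n$, choose a model in $\cM_R$ that minimizes, to within $1/n$, the Prokhorov distance between its distribution of $(X,Y)$ and the empirical distribution. Let $\widehat g_n$ be its regression function.

\begin{thm}\label{t:est}
Suppose that the true model belongs to $\cM_R$ and satisfies Assumption \ref{a:tail}, that $X^*$ has support $\R^p$, and that $g$ is continuous and strictly increasing in each argument. Then the following hold almost surely.
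\begin{enumerate}[(i)]
\item Every subsequence of $\widehat g_n$ has a further subsequence that converges locally uniformly to a translate of $g$.
\item If the true errors are symmetric with a characteristic function that is nonzero on a dense set, and the minimization is restricted to symmetric errors, then $\widehat g_n\to g$ locally uniformly.
\end{enumerate}
\end{thm}

We make no claim about the rate of convergence or the cost of computing this estimator.

\section{Conclusion}

Under diminishing returns at infinity and a weak lower bound on the tails, a monotone regression function or frontier with any number of mismeasured regressors is identified up to translation without side information. With symmetric errors and the additional conditions of Theorem \ref{t:sym}, the whole model is identified. Rates of convergence remain open, as does a classification of the nonidentified models when the growth condition fails.

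\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{l:tail}}

Let $b\in(0,\infty)^p$ lie outside the closure of $\cB$, and let $b_0$ be the price vector in Assumption \ref{a:dim}. Suppose that $\Pi_b-\delta\|X^*\|$ were bounded above for every $\delta>0$. Then $(1-t)\Pi_b+t\Pi_{b_0}$ would be bounded above for every $t\in(0,1)$, and $b$ would lie in the closure of $\cB$. Hence there are $\delta>0$ and points $x_n$ in the support of $X^*$, satisfying the inequality in Assumption \ref{a:dim}, with
\[
g(x_n)-b'x_n\ge\delta\|x_n\|+n .
\]
The two inequalities force $\|x_n\|\to\infty$.

If $g$ is nondecreasing, then $\Pi_b\ge\delta\|x_n\|-K$ when $X^*\in x_n+[0,1]^p$. If $g$ is concave, then $g(x_n/2+u)\ge\{g(x_n)+g(2u)\}/2$, so $\Pi_b\ge\delta\|x_n\|/2-K$ when $X^*\in x_n/2+[0,1]^p$. In both cases \eqref{eq:cube} gives $P(\Pi_b>t_n)\ge\exp(-e^{o(t_n)})$ for $t_n=\delta\|x_n\|/3$. \qed

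\subsection{Proof of Theorem \ref{t:main}}

Let $d=p+1$ and $W=(-X^*,Y^*)$. The change of sign preserves Assumption \ref{a:err}. Let $\psi$ and $\wt\psi$ be the characteristic functions of $W$ and $\wt W$. Call $v\in\R^d$ a \emph{bounded direction} for $W$ if $v'W$ is bounded above. Every element of the open convex cone
\[
C=\{t(b,1):t>0,\ b\in\operatorname{int}\cB\}
\]
is a bounded direction for $W$ and has positive coordinates.

Fix $\wt\theta=(\wt b,1)$, where $\wt b\in\wt\cB$ is not on the boundary of $\cB$. This is a bounded direction for $\wt W$ with positive coordinates. In case (i) we take $\wt b\in\operatorname{int}\wt\cB$, which is possible because the boundary of a convex set has no interior points. In that case we define $\wt C$ in the same way as $C$.

No characteristic function vanishes near the origin. Observational equivalence therefore gives, for $s$ near $0$,
\begin{equation}\label{eq:loc}
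\ln\wt\psi(s)-\ln\psi(s)=-\tfrac12s'Ds+\sum_{k=1}^dA_k(s_k).
\end{equation}
Here the $A_k$ are continuous, and $D$ is the off-diagonal part of the difference between the covariance matrices of the normal components. So $D$ is symmetric with zero diagonal, and $D=0$ in case (ii).

Let $u$ be a continuous function near $0\in\R^d$. We say that $u$ \emph{extends in direction} $v$ if it has a continuous extension to the points $s-itv$, for $s$ near $0$ and small $t\ge0$, such that $z\mapsto u(s+zv)$ is holomorphic for $\im z<0$.

\begin{lma}\label{l:fbi}
Let $u$ extend in a direction $v$ with $v_k>0$. For every small $\delta>0$ there is $c>0$ such that, as $\lambda\to\infty$ and uniformly over complex $x$ with $|x|\le c$,
\[
\int_{[-\delta,\delta]^d}u(s)\exp\Big\{\lambda\Big[i(x-s_k)-\tfrac12(x-s_k)^2-\tfrac12\|s_{-k}\|^2\Big]\Big\}\,ds=O(e^{-c\lambda}).
\]
\end{lma}

\begin{proof}
Integrate first along the segments of the cube that are parallel to $v$. By Cauchy's theorem, each segment can be replaced by its translate by $-it_0v$ together with two connecting pieces at its endpoints. Take $t_0>0$ small, with $t_0\le v_k/\|v\|^2$. For $x=0$ and $0\le t\le t_0$, the real part of the bracket at $s-itv$ is
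\[
-tv_k-\tfrac12\|s\|^2+\tfrac12t^2\|v\|^2\le-\tfrac12tv_k-\tfrac12\|s\|^2 .
\]
This is at most $-t_0v_k/2$ on the translated segment and at most $-\delta^2/2$ on the connecting pieces. Changing $x$ changes the bracket by $O(|x|)$.
\end{proof}

\medskip\noindent\textbf{Step 1: The Laplace transforms are finite on a common open set.}
The function $\ln\psi$ extends in every direction in $C$, and $\ln\wt\psi$ extends in direction $\wt\theta$. The quadratic term in \eqref{eq:loc} and the functions $A_j(s_j)$, $j\ne k$, extend in direction $e_k$. All these directions have a positive $k$-th coordinate. By \eqref{eq:loc} and linearity, the bound of Lemma \ref{l:fbi} holds for $u(s)=A_k(s_k)$. For this $u$ the integral factorizes, and each integral over $s_j$, $j\ne k$, is of order $\lambda^{-1/2}$. Hence, for some $c\in(0,1)$ and uniformly in $|x|\le c$,
\[
F(x,\lambda):=\int_{-\delta}^{\delta}A_k(y)\,e^{\lambda[i(x-y)-(x-y)^2/2]}\,dy=O(e^{-c\lambda}).
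\]
So $\int_0^\infty F(x,\lambda)\,d\lambda$ is holomorphic on the disc $|x|<c$. When $\im x>0$, Fubini's theorem shows that it equals
\[
i\int_{-\delta}^\delta A_k(y)\Big(\frac1{x-y}-\frac1{x-y-2i}\Big)dy .
\]
The second term is holomorphic on the disc. Therefore the Cauchy integral
\[
I(x)=\frac1{2\pi i}\int_{-\delta}^\delta \frac{A_k(y)}{y-x}\,dy
\]
continues from the upper half of the disc to a holomorphic function $I_+$ on the whole disc. The difference $I(y+it)-I(y-it)$ is a Poisson integral, and it tends to $A_k(y)$ locally uniformly on $(-\delta,\delta)$ as $t\downarrow0$. It follows that $I_+-I$ is holomorphic on a lower half-disc, with continuous boundary values $A_k$. We denote this extension by $A_k$ as well.

Let $\theta\in C$. By \eqref{eq:loc}, for small real $z$,
\begin{equation}\label{eq:line}
\wt\psi(z\theta)=\psi(z\theta)\exp\Big\{-\tfrac12z^2\theta'D\theta+\sum_kA_k(z\theta_k)\Big\}.
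\end{equation}
The right side extends to a lower half-disc. Apply Lemma \ref{l:fbi} in one dimension with $x=0$. The region $|z|>\delta$ contributes $O(e^{-c\lambda})$, so
\[
\sqrt{2\pi/\lambda}\;E\exp\Big\{-\frac{(\theta'\wt W-\lambda)^2}{2\lambda}\Big\}=\int_\R\wt\psi(z\theta)e^{-i\lambda z-\lambda z^2/2}\,dz=O(e^{-c\lambda}).
\]
Thus $P(|\theta'\wt W-\lambda|\le1)=O(e^{-c\lambda})$, and $Ee^{t\theta'\wt W}<\infty$ for small $t>0$.

Apply this to $d$ linearly independent elements of $C$. By convexity, $Ee^{\theta'\wt W}$ is finite on an open simplex in $C$ that has the origin as a vertex. For small $\theta$ in this simplex, both sides of \eqref{eq:line} continue analytically to $z=-i$. Hence, on a nonempty open subset of $C$,
\begin{equation}\label{eq:sep}
\ln Ee^{\theta'\wt W}-\ln Ee^{\theta'W}=\tfrac12\theta'D\theta+\sum_k\operatorname{Re}A_k(-i\theta_k).
\end{equation}
Fix $\theta^*$ in this subset.

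\medskip\noindent\textbf{Step 2: The common set contains $C$ and the ray through $\wt\theta$.}
Let $V$ and $\wt V$ have the distributions of $W$ and $\wt W$ reweighted by $e^{\theta^{*\prime}w}$ and normalized. Reweighting changes neither the supports nor the bounded directions. Put $\Lambda(y)=\ln Ee^{y'V}$ and $\wt\Lambda(y)=\ln Ee^{y'\wt V}$. Let $\cE$ be the intersection of the interiors of the sets on which $\Lambda$ and $\wt\Lambda$ are finite. This is an open convex set containing $0$, and both functions are real analytic on it.

By \eqref{eq:sep} and analyticity, the mixed second derivatives of $\wt\Lambda-\Lambda$ equal the entries of $D$ throughout $\cE$. Since $\cE$ is convex,
\begin{equation}\label{eq:Delta}
\wt\Lambda(y)-\Lambda(y)=\Delta(y):=\tfrac12y'Dy+\sum_k\ell_k(y_k),\qquad y\in\cE .
\end{equation}
Here $\ell_k(0)=0$ and $\ell_k$ is real analytic on the projection $J_k$ of $\cE$ onto the $k$-th axis. So $\Delta$ is real analytic on the open box $J=\prod_kJ_k$.

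We use Landau's theorem: the Laplace transform of a positive measure on the line has no analytic continuation through a finite endpoint of its interval of convergence \citep[Chapter II, Theorem 5b]{widder}. It gives the following property.

\begin{quote}
(P) Let $v$ be a bounded direction for $V$ or for $\wt V$. If $y\in\cE$, $t\ge0$ and $y+tv\in J$, then $y+tv\in\cE$.
\end{quote}

To see this, suppose that $v$ is bounded for $V$. Then the segment from $y$ to $y+tv$ lies in the interior of the domain of $\Lambda$. So $\tau\mapsto(\Lambda+\Delta)(y+\tau v)$ is analytic on $[0,t]$, and it equals $\wt\Lambda(y+\tau v)$ for small $\tau$. By Landau's theorem, $\wt\Lambda(y+tv)<\infty$. The same holds for all starting points near $y$, which proves (P). The other case is symmetric.

Take $\theta\in C$ and suppose that $t_0=\sup\{t:t(\theta+\wt\theta)\in J\}$ is finite. Both $\theta$ and $\wt\theta$ have positive coordinates and $J$ is a box, so $t_0\theta$ and $t_0\wt\theta$ lie in $J$. By (P), applied at $y=0$, they lie in $\cE$. Adding $t_0\theta$ to $t_0\wt\theta$ keeps it in the interior of the domain of $\Lambda$. Adding $t_0\wt\theta$ to $t_0\theta$ keeps it in the interior of the domain of $\wt\Lambda$. Hence $t_0(\theta+\wt\theta)\in\cE\subset J$, which contradicts the definition of $t_0$ because $J$ is open.

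Therefore $[0,\infty)^d\subset J$. By (P), $\cE$ contains $C$ and the ray through $\wt\theta$. In case (i) it also contains $\wt C$.

\medskip\noindent\textbf{Step 3: $D=0$, and $V$ and $\wt V$ share an open cone of bounded directions.}
Fix $\theta\in C$. On the cone generated by a small compact neighborhood of $\theta$ we have $|\Lambda(y)|\le K\|y\|$. The upper bound holds because the support function of $V$ is finite, and hence continuous, on $C$. The lower bound holds by convexity. Since $\Lambda$ is convex, $\nabla\Lambda$ is bounded on a smaller cone. Choose $\rho>1$ so that this smaller cone contains
\[
\theta^{(k)}=\theta+(\rho-1)\theta_ke_k,\qquad k=1,\ldots,d .
\]
Convexity of $\wt\Lambda$ gives $\partial_k\wt\Lambda(t\theta^{(k)})\ge\partial_k\wt\Lambda(t\theta)$. Because $D$ has zero diagonal, \eqref{eq:Delta} then yields
\[
\ell_k'(\rho a)-\ell_k'(a)\ge-K\qquad\text{for all }a>0 .
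\]
Iterating and integrating,
\begin{equation}\label{eq:low}
\ell_k(a)\ge-Ka\ln(2+a),\qquad a\ge0 .
\end{equation}

In case (i) the same argument on $\wt C$, with the models exchanged, gives $\ell_k(a)\le Ka\ln(2+a)$. Then $t^{-2}\wt\Lambda(ty)\to y'Dy/2$ for $y\in C$. The limit is convex on an open set, so $D$ is positive semidefinite. Since its diagonal is zero, $D=0$. In case (ii), $D=0$ already.

Next, $\wt\Lambda(t\wt\theta)\le Kt$. So \eqref{eq:Delta} and \eqref{eq:low} give
\[
\Lambda(t\wt\theta)\le Kt\ln(2+t),\qquad t\ge0 .
\]
Suppose that $\wt\theta$ is outside the closure of $C$. Choose $\gamma>0$ so small that $v=\wt\theta+\gamma\theta^*$ is also outside it. For $t\ge1/\gamma$, since $\theta^*$ is a bounded direction for $W$,
\[
Ee^{tv'W}=E\big[e^{(\theta^*+t\wt\theta)'W}e^{(\gamma t-1)\theta^{*\prime}W}\big]\le\exp\{Kt\ln(2+t)\}.
\]
Markov's inequality with $t=e^{u/(2K)}-2$ gives
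\[
P(v'W>u)\le e^{-tu/2}\le\exp(-e^{cu})
\]
for all large $u$. But $v'W$ is a positive multiple of $\Pi_b$ for some $b\in(0,\infty)^p$ outside the closure of $\cB$. This contradicts Assumption \ref{a:tail}. So $\wt\theta$ lies in the closure of $C$. It is not on the boundary, and therefore $\wt\theta\in C$.

In case (i), put $C_0=C\cap\wt C$, a nonempty open cone. In case (ii), let $y=a\wt\theta/\wt\theta_k$, and let $y^-$ be $y$ with its $k$-th coordinate divided by $\rho$. Take $\rho>1$ close enough to $1$ that $y^-\in C$. Convex functions have affine minorants, so $\Delta(y)\le Ka$ and $\Delta(y^-)\ge-Ka$. Hence $\ell_k(a)-\ell_k(a/\rho)\le Ka$, and summing a geometric series gives $\ell_k(a)\le Ka$. For every $\theta\in C$ it follows that $\wt\Lambda(t\theta)=O(t)$ as $t\to\infty$, so $\theta$ is a bounded direction for $\wt V$. In this case put $C_0=C$.

\medskip\noindent\textbf{Step 4: Errors that are bounded above.}
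Take $\theta\in C_0$ and $\rho>1$ such that every $\theta^{(k)}$, defined as in Step 3, lies in $C_0$. With $V$ and $\wt V$ independent, define
\[
T_k=\frac{\theta^{(k)\prime}\wt V+\theta'V}{\theta_k},\qquad
\wt T_k=\frac{\theta^{(k)\prime}V+\theta'\wt V}{\theta_k}.
\]
Both variables are bounded above and have moment generating functions that are finite near $0$. Evaluate \eqref{eq:Delta}, with $D=0$, at $a\theta^{(k)}/\theta_k$ and at $a\theta/\theta_k$, and subtract. For small real $a$,
\[
\ell_k(\rho a)-\ell_k(a)=\ln Ee^{aT_k}-\ln Ee^{a\wt T_k}.
\]
Replace $a$ by $\rho^{-m}a$ and sum over $m\ge1$. This gives
\[
\ell_k(a)=\ln Ee^{aS_k}-\ln Ee^{a\wt S_k},\qquad
S_k=\sum_{m\ge1}\rho^{-m}T_{k,m},\quad \wt S_k=\sum_{m\ge1}\rho^{-m}\wt T_{k,m},
\]
where the $T_{k,m}$ and $\wt T_{k,m}$ are independent copies of $T_k$ and $\wt T_k$. The passage to the limit is valid because, by Jensen's inequality, $\sum_m\rho^{-m}|T_{k,m}|$ and $\sum_m\rho^{-m}|\wt T_{k,m}|$ have finite exponential moments. The variables $S_k$ and $\wt S_k$ are bounded above.

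Let $S=(S_1,\ldots,S_d)$ and $\wt S=(\wt S_1,\ldots,\wt S_d)$ have independent coordinates and be independent of $V$ and $\wt V$. By \eqref{eq:Delta}, $V+S$ and $\wt V+\wt S$ have the same moment generating function near $0$. They therefore have the same distribution.

For a random vector $Z$, let $H(Z)$ be the closure of $\operatorname{supp}Z-[0,\infty)^d$. Let $\bar s$ be the vector of essential suprema of the $S_k$. Then $S\le\bar s$, and $\bar s\in\operatorname{supp}S$ because the coordinates are independent. Hence $H(V+S)=H(V)+\bar s=H(W)+\bar s$. The same holds in the second model, so $H(\wt W)$ is a translate of $H(W)$. Finally,
\[
H(W)=\{(-x,y):y\le G(x)\},
\]
and the theorem follows. \qed

\subsection{Proof of Corollary \ref{c:conc}}

Let $\pi(b)=\sup_x\{g(x)-b'x\}$. Because $g$ is finite and strictly concave, $\pi$ is essentially smooth \citep[Theorem 26.3]{rock}. That is, $\cG=\operatorname{int}\{\pi<\infty\}$ is nonempty, $\pi$ is continuously differentiable on $\cG$, and $\|\nabla\pi\|\to\infty$ at the boundary of $\cG$. The set $\cG$ is the set of supergradients of $g$. The same holds for $\wt\pi$ and $\wt\cG$.

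Consider an open orthant that meets both $\cG$ and $\wt\cG$. Change the signs of the regressors so that it becomes the positive orthant. By Lemma \ref{l:tail}, Theorem \ref{t:main}(i) applies. For positive $b$ we have $\pi(b)=\sup_x\{G(x)-b'x\}$. So on this orthant $\wt\pi$ is the sum of $\pi$ and an affine function, and $\cG$ and $\wt\cG$ agree.

Suppose that one of $\cG$ and $\wt\cG$ contains a point $b_0$ on the boundary of the orthant with exactly one zero coordinate. Both gradients stay bounded as $b\to b_0$ within the orthant, so $b_0$ belongs to both sets. Hence both sets meet the adjacent orthant, and $\wt\pi-\pi$ is affine there too. It is the same affine function, because $\wt\pi-\pi$ is continuously differentiable at $b_0$.

Any two orthants that meet an open convex set are joined by a chain of such crossings. So $\wt\cG=\cG$ and $\wt\pi-\pi$ is affine on $\cG$. Taking conjugates shows that $\wt g$ is a translate of $g$. \qed

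\subsection{Proof of Theorem \ref{t:sym}}

We keep the notation from the proof of Theorem \ref{t:main}. There we showed that $D=0$ and that $W$ and $\wt W$ share an open cone $C_0$ of bounded directions. We begin with two facts, each of which also holds for $\wt\psi$.

\emph{(a) The function $\psi$ is nonzero on a dense open set.} Suppose that $\psi$ vanishes on an open set, and take $\theta\in C_0$. For $s$ in that set, $z\mapsto\psi(s+z\theta)$ is holomorphic in the lower half-plane, continuous up to the real axis, and zero on a real interval. So it vanishes identically. Then the real analytic function $s\mapsto\psi(s-i\theta)$ vanishes on an open set. This is impossible because it is positive at $s=0$.

\emph{(b) For $v\in C_0$ and $\im z\le0$, the function $s\mapsto\psi(s+zv)$ is not identically zero on the hyperplane $\{s_k=0\}$.} This function is the Fourier transform of the complex measure with density
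\[
e^{izv_{-k}'w}\,E[e^{izv_kW_k}\mid W_{-k}=w]
\]
relative to the distribution of $W_{-k}$. The conditional expectation is nonzero whenever the conditional distribution is concentrated on a short enough interval. By Assumption \ref{a:inj}, the measure is not zero.

By (a), the characteristic function of the observables is nonzero on a dense open set. So the characteristic functions of both error vectors are nonzero on such a set. They are real by symmetry. Since $D=0$,
\begin{equation}\label{eq:r}
\wt\psi(s)=\psi(s)\prod_kr_k(s_k)
\end{equation}
on a product of dense open subsets of $\R$. Here $r_k$ is the ratio of the characteristic functions of the $k$-th errors. It is real and even, and $r_k(0)=1$.

By (b) with real $z$, every hyperplane $\{s_k=x\}$ contains a point at which $\psi\ne0$. After a small change in the other coordinates of this point, \eqref{eq:r} shows that $r_k$ extends continuously near $x$. Exchanging the models shows the same for $1/r_k$. So $r_k$ is continuous and nowhere zero on $\R$, and \eqref{eq:r} holds everywhere.

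Fix $k$ and $\theta\in C_0$ with $\theta_k=1$. Put $\theta^\rho=\theta+(\rho-1)e_k$, and choose $\rho_0>1$ so that $\theta^{\rho_0}\in C_0$. For $1<\rho\le\rho_0$ and $s_k=0$, define
\[
\alpha_s(z)=\wt\psi(s+z\theta^\rho)\,\psi(s+z\theta),\qquad
\beta_s(z)=\psi(s+z\theta^\rho)\,\wt\psi(s+z\theta).
\]
These functions are holomorphic in the lower half-plane, continuous on its closure, and bounded by $e^{K|\im z|}$. By \eqref{eq:r},
\[
\alpha_s(x)=\frac{r_k(\rho x)}{r_k(x)}\,\beta_s(x),\qquad x\in\R .
\]
Hence $\alpha_s\beta_0=\alpha_0\beta_s$ on the real axis, and so in the half-plane. The function $Q_\rho=\alpha_0/\beta_0$ is therefore equal to $\alpha_s/\beta_s$ whenever $\beta_s\not\equiv0$. It is of bounded type, that is, a quotient of bounded holomorphic functions.

Let $\im z<0$. The four factors of $\alpha_s(z)$ and $\beta_s(z)$ are real analytic in $s$, and by (b) none is identically zero. So some $s$ makes all four nonzero. It follows that $Q_\rho$ has no zeros or poles in the open half-plane.

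Now let $x$ be real. By (b) and \eqref{eq:r}, some $s$ makes $\beta_s$ nonzero near $x$ for all $\rho$ close to $1$. By compactness, for each $N$ and all $\rho$ close enough to $1$, $Q_\rho$ is continuous up to the interval $[-N,N]$, with boundary values $r_k(\rho x)/r_k(x)$. For $\rho=\rho_0^{1/m}$ we have
\[
Q_{\rho_0}(z)=\prod_{j=0}^{m-1}Q_\rho(\rho^jz),
\]
because the two sides have the same boundary values near $0$. Taking $m$ large shows that $Q_{\rho_0}$ is continuous up to the whole real axis, where it is real and nonzero.

By reflection, $Q_{\rho_0}$ extends to an entire function without zeros that is of bounded type in both half-planes. By Krein's theorem, an entire function of bounded type in both half-planes is of exponential type \citep[Lecture 16]{levin}. Since $Q_{\rho_0}$ has no zeros and $Q_{\rho_0}(0)=1$, it equals $e^{\kappa z}$ for some constant $\kappa$. It is even on the real axis, so $\kappa=0$.

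Thus $r_k(\rho_0x)=r_k(x)$ for all $x$, and continuity at $0$ gives $r_k\equiv1$. So $\wt\psi=\psi$. By (a), the two error vectors also have the same characteristic function. \qed

\subsection{Proof of Theorem \ref{t:est}}

We work on the probability one event on which the empirical distribution converges weakly. The true model belongs to $\cM_R$, so the fitted distributions of $(X,Y)$ converge weakly to the true one.

The fitted latent vector lies in a fixed ball with probability at least $1/2$ and is independent of the fitted error vector. Hence the fitted error vectors are tight, and then so are the fitted latent vectors. The characteristic functions of the fitted error vectors are uniformly bounded away from zero near the origin. So the covariance matrices of their normal components are bounded, and both error components are tight.

Pass to a subsequence along which all these distributions and the price vectors converge. The limit is a model that is observationally equivalent to the true one and satisfies Assumptions \ref{a:err} and \ref{a:dim}. By Theorem \ref{t:main}(i), its frontier is $\wt g(x)=g(x-a)+a_0$ for some $a$ and $a_0$.

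We show that every point $(x,\wt g(x))$ lies in the support of the limiting latent distribution. By the definition of the frontier, there are support points $(x_m,y_m)$ with
\[
x_m\le x+o(1)\mathbf 1,\qquad \wt g(x)-o(1)\le y_m\le\wt g(x_m).
\]
Since $\wt g$ is continuous and strictly increasing in each argument, this forces $(x_m,y_m)\to(x,\wt g(x))$.

By weak convergence, each $(x,\wt g(x))$ is therefore a limit of points on the graphs of the $\widehat g_n$. Apply this at $x\pm\delta\mathbf 1$, use that $\widehat g_n$ is nondecreasing, and let $\delta\downarrow0$. This gives $\widehat g_n(x)\to\wt g(x)$. Pointwise convergence of nondecreasing functions to a continuous limit is locally uniform, which proves (i).

For (ii), the limiting errors are symmetric. By locally uniform convergence, the limiting latent distribution is concentrated on the graph of $\wt g$. Both models then satisfy Assumption \ref{a:inj}, by strict monotonicity. Theorem \ref{t:sym} gives $\wt g=g$. Every subsequence thus has a further subsequence that converges to $g$, and so $\widehat g_n\to g$ locally uniformly. \qed

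\end{document}
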